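# Recovery of Smoothed Sparse Signals from Accurate Random Walsh–Hadamard Samples in Time poly(s, log N)

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hard thresholding pursuit, compressive sensing, sparse Fourier transform, smoothed analysis, lattice reduction.

**Abstract.** Hard thresholding pursuit (HTP) and its accelerated versions examine all $N$ columns of the sensing matrix in every iteration. For random rows of the Walsh–Hadamard matrix, we recover an $s$-sparse signal from $O(s\log(2s)\log N)$ samples in time polynomial in $s$, $\log N$ and the word length. The support is arbitrary. The amplitudes must carry independent continuous perturbations, and the data must be accurate to $O(s^2\log(2s))$ bits beyond the scale of these perturbations. The best published bound that we know for this smoothed model is polynomial in $\log N$ but exponential in $s$. Under analogous assumptions, the algorithm extends to the Fourier transform on $\mathbb Z_q^n$. Its cost is polynomial in $n,s,q$ when $q$ is a prime power, and polynomial in $n,s$ for every fixed $q$. For fixed $q$, polynomial bounds also hold for arbitrary sample points whose coordinates are independently rerandomized with a fixed positive probability.

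## 1. Introduction

In compressive sensing, one seeks a vector $x\in\mathbb C^N$ with at most $s$ nonzero entries from the data $y=Ax+e$. The hard thresholding pursuit of Foucart [2] alternates two steps. It selects a support from the large entries of $z+A^*(y-Az)$, where $z$ is the current iterate, and then solves a least squares problem on that support. Zhao, Du, Sun and Cheng [1] treat large problems by using the Nesterov method or the conjugate gradient method in the second step. Whatever solver is used there, the first step costs at least $N$ operations.

We ask whether this cost can be removed for a standard random sensing matrix. Let $G=\mathbb Z_q^n$, $N=q^n$ and $\zeta=e^{2\pi i/q}$. Random points $t^1,\dots,t^M\in G$ define the partial Fourier measurements

$$y_j=\sum_{\alpha\in S}x_\alpha\chi_\alpha(t^j)+e_j,\qquad \chi_\alpha(t)=\zeta^{\alpha\cdot t},\qquad 1\le |S|\le s. \tag{1}$$

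For $q=2$ these are rows of the Walsh–Hadamard matrix, and (1) is the problem of learning a sparse polynomial on the Boolean cube from random examples. The matrix is specified by $O(M\log N)$ bits, so a running time of order $N$ can be exponential in the input size.

With $O(s\log^2(2s)\log N)$ uniform samples, the normalized matrix has the restricted isometry property [3]. Basis pursuit and HTP then succeed, in time at least $N$; see also [4]. Sublinear time is possible when the algorithm designs its own sample points [5,6,7].

Independent samples present two obstacles. A polynomial algorithm for all amplitudes would learn Boolean functions of $\log n$ unknown variables, which is the junta problem [8]. Moreover, with constant Gaussian noise the case $s=1$ is already a form of learning parity with noise.

Kocaoglu, Shanmugam, Dimakis and Klivans [8] therefore studied the smoothed model, in which the support is arbitrary and the amplitudes are slightly perturbed. For $q=2$, their algorithm takes $O(n2^s)$ samples and time $\mathrm{poly}(n,2^s)$. They asked whether the sample complexity of compressive sensing can be reached in time polynomial in $n$.

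In this paper, we answer this question for smoothed amplitudes and accurate data, and we make the time polynomial in $s$ as well. Suppose that the data are accurate to $O((qs)^2\log(qs))$ bits beyond the scale of the perturbation, and that their word length is polynomial. For any fixed failure probability, Theorem 3.2 gives the following.

- For $q=2$, every support is recovered from $O(sn\log(2s))$ uniform samples in time $\mathrm{poly}(n,s)$.
- For a prime power $q$, $O(qsn\log(qsn))$ uniform samples and time $\mathrm{poly}(n,s,q)$ suffice.
- For every fixed $q$, polynomial time and sample size suffice whenever each coordinate of the sample, given the earlier ones, takes each value with at least a fixed positive probability.

For $q=2$, we also recover the common support of polynomially many Gaussian or Bernoulli signals under independent Gaussian noise of any polynomial size (Theorem 3.3).

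The method reverses the two steps of HTP. We first find the span of the active columns, without knowing their indices, from the integer relations among the entries of $y$. We then extract the indices from that span.

The main difficulty is the second step, since testing every column, as MUSIC does [14], costs $N$. Our observation is easiest to state for $q=2$. Modulo a power of 2, the difference operators act nilpotently on the integer-valued functions spanned by the active characters. These functions can therefore be rebuilt from the constants upward, each by solving a small linear system. A number of samples nearly linear in $s$ excludes all false solutions.

The first step is a classical use of lattice reduction [9]. It follows the orthogonal lattice method of Nguyen and Stern [10] for hidden subset sums. Coron and Gini [11] recover the hidden vectors of that problem when they are independent and random, whereas our columns may obey arbitrary multiplicative relations. Lattice reduction was applied to regression with discrete amplitudes in [12,13], in time polynomial in $N$. Our second step adapts Mourrain's integration method for an isolated root of a polynomial system [15] to arithmetic modulo prime powers. It ends with the prefix search of [5,6].

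Section 2 develops the two tools. Section 3 gives the algorithms and proves that they terminate correctly. Section 4 compares costs, and Section 5 concludes.

## Notations

Write $T=(t^1,\dots,t^M)$ and $f|_T=(f(t^j))_{j\le M}$. Column $\alpha$ of $A$ is $\chi_\alpha|_T$, and $A(I,\Sigma)$ is the submatrix with rows $I$ and columns $\Sigma$. Throughout,

$$m=qs,\qquad R=m^{5m}.$$

Let $\tau_hf(t)=f(t+h)$ and $\Delta_h=\tau_h-1$. For the $i$th unit vector we write $\tau_i$ and $\Delta_i$. A set of functions is *invariant* if every $\tau_h$ preserves it.

A set $\Sigma\subseteq G$ is *closed* if it is stable under multiplication by the units of $\mathbb Z_q$. The smallest closed set containing $S$ is denoted by $\widetilde S$. Thus $|\widetilde S|\le(q-1)s\le m-1$, and $\widetilde S=S$ when $q=2$.

For closed $\Sigma$, let $\Lambda(\Sigma)$ be the group of integer-valued functions in the complex span of $\{\chi_\alpha:\alpha\in\Sigma\}$. It is invariant. It is also *saturated*: if $\lambda\in\Lambda(\Sigma)$ and $\lambda/r$ is integer-valued, then $\lambda/r\in\Lambda(\Sigma)$. The Ramanujan sums $\psi_{\alpha,l}=\sum_{b\in\mathbb Z_q^*}\zeta^{bl}\chi_{b\alpha}$ take integer values of modulus less than $q$, and

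$$q\chi_{b\alpha}=\sum_{l=0}^{q-1}\zeta^{-bl}\psi_{\alpha,l}\qquad(b\in\mathbb Z_q^*). \tag{2}$$

Hence $\Lambda(\Sigma)$ has rank $|\Sigma|$. Let $E(\Sigma)\subseteq\mathbb Q^M$ be the rational span of $\Lambda(\Sigma)|_T$. Its complex span is the column space of $A(:,\Sigma)$.

The amplitudes are *$\phi$-smoothed*, where $\phi\ge1$, if $x_\alpha=x^0_\alpha+\xi_\alpha$ for $\alpha\in S$. Here the $x^0_\alpha\in\mathbb C$ are arbitrary fixed numbers, and the $\xi_\alpha$ are independent real random variables with densities at most $\phi$. The Gaussian vectors used in [1] are an example.

The sample is *$\gamma$-random* if each of its $Mn$ coordinates, read point by point, takes each value with conditional probability at least $\gamma$ given the earlier coordinates. This is a Santha–Vazirani source [16]. Independent uniform points are $(1/q)$-random. Arbitrary points become $\gamma$-random if each coordinate is independently replaced by a uniform one with probability $q\gamma$.

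## 2. Preliminaries

We use two standard computational facts. First, the LLL algorithm finds, in polynomial time, a nonzero vector of a rank $d$ integer lattice whose length is at most $2^{(d-1)/2}$ times the minimum [9]. Second, Smith normal forms can be computed in polynomial time [17]. We can therefore find a basis of the integer points of a rational subspace, and generators for the solutions of a linear system modulo an integer, in polynomial time.

**2.1 Lattice reduction.** Let $\mathcal W$ be the set of vectors indexed by $S$ whose entries have the form $\sum_{l<q}c_l\zeta^l$, with $c_l\in\mathbb Z$ and $\sum_l|c_l|\le R$. For an integer precision parameter $P$, the only property of the amplitudes that we need is

$$\Big|\sum_{\alpha\in S}w_\alpha x_\alpha\Big|\ge4R\,2^{-P}\qquad\text{for all }w\in\mathcal W\setminus\{0\}. \tag{3}$$

**Lemma 2.1** *Let $0<\eta<1$. Then $\phi$-smoothed amplitudes satisfy (3) with probability at least $1-\eta$, provided that*

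$$P\ge20m^2\log_2m+\log_2(\phi/\eta). \tag{4}$$

*Proof.* Fix $w\in\mathcal W$ and an index $\alpha$ with $w_\alpha\ne0$. The algebraic integer $w_\alpha$ has fewer than $q$ conjugates, all of modulus at most $R$, and their product is a nonzero integer. Thus $|w_\alpha|\ge R^{-q}$.

Given the other amplitudes, the inequality in (3) fails only when $\xi_\alpha$ lies in an interval of length at most $8R^{q+1}2^{-P}$. Since $|\mathcal W|\le(2R+1)^m\le R^{2m}$, the total failure probability is at most

$$8\phi R^{2m+q+1}2^{-P}\le\phi R^{4m}2^{-P}\le\eta.\qquad\square$$

**Algorithm 1** Detection of the active subspace

> **Require:** $y,P,m$.
>
> 1. Round each $2^Py_j$ to a nearest point $z_j\in\mathbb Z[i]\cong\mathbb Z^2$. Set $I=K=\emptyset$.
> 2. For $j=1,\dots,M$, apply LLL to the lattice $\{(u,\sum_lu_lz_l):u\in\mathbb Z^{I\cup\{j\}}\}$. If the vector found has length at most $R/m$, add its part $u$, padded with zeros, to $K$. Otherwise add $j$ to $I$.
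> 3. Return $I$, $K$ and $E=K^\perp\subseteq\mathbb Q^M$.

**Lemma 2.2** *Suppose that (3) holds and $\|e\|_\infty\le2^{-P}$. For every sample $T$, Algorithm 1 runs in polynomial time and returns $E=E(\widetilde S)$. The set $I$ indexes a basis of the rows of $A(:,\widetilde S)$.*

*Proof.* Let $B$ be the integer matrix with columns $\psi_{\alpha,l}|_T$, for $\alpha\in S$ and $0\le l<q$. By (2), its rational column space is $E(\widetilde S)$. Its rank is at most $m-1$, and its minors have modulus at most $m!\,q^m\le m^{2m}$.

For $u\in\mathbb Z^M$, put $w_\alpha(u)=\sum_ju_j\chi_\alpha(t^j)$ for $\alpha\in S$. Galois conjugation and (2) show that $B^Tu=0$ if and only if $w(u)=0$. Note also that $|z_j-2^P(Ax)_j|\le2$.

Assume inductively that $I$ indexes a basis of the first $j-1$ rows of $B$. The lattice in step $j$ then has rank at most $m$.

If row $j$ depends on the rows in $I$, Cramer's rule gives a relation $u\neq0$ supported on $I\cup\{j\}$ with $\|u\|_1\le m^{2m+1}$. Its lattice vector has length at most $3\|u\|_1$. Hence LLL finds a vector of length at most $2^m\cdot3m^{2m+1}\le R/m$.

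Conversely, a lattice vector of length at most $R/m$ has $\|u\|_1\le R$, so $w(u)\in\mathcal W$. Moreover,

$$2^P\Big|\sum_\alpha w_\alpha(u)x_\alpha\Big|\le\Big|\sum_lu_lz_l\Big|+2\|u\|_1\le3R.$$

By (3), $w(u)=0$. Thus an accepted $u$ is a true relation, and $u_j\ne0$ because the rows in $I$ are independent. This completes the induction.

At the end, $K$ consists of $M-\operatorname{rank}B$ independent vectors in $\ker B^T$. Therefore $K^\perp=E(\widetilde S)$. Finally, $B$ and $A(:,\widetilde S)$ have the same complex column space, so they have the same row dependencies. $\square$

**2.2 Discrete integration.** The second tool reconstructs a function from its differences.

**Lemma 2.3** *Let $h_1,\dots,h_n:G\to\mathbb Z_Q$ and $c\in\mathbb Z_Q$. There is a function $f$ with $f(0)=c$ and $\Delta_if=h_i$ for all $i$ if and only if*

$$\Delta_ih_j=\Delta_jh_i,\qquad\sum_{l=0}^{q-1}\tau_i^lh_i=0\qquad\text{for all }i,j. \tag{5}$$

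*In that case, for $0\le t_i<q$,*

$$f(t)=c+\sum_{i=1}^n\sum_{l=0}^{t_i-1}h_i(t_1,\dots,t_{i-1},l,0,\dots,0). \tag{6}$$

*Proof.* Necessity is immediate. For sufficiency, extend the $h_i$ periodically to $\mathbb Z^n$. The first condition makes their signed sum along a lattice path depend only on the endpoints. This defines $f$ on $\mathbb Z^n$, and the second condition makes $f$ periodic. Formula (6) is the sum along one particular path. $\square$

We next determine when the sample values control this integration. For a prime $p$ and a closed set $\Sigma$, let

$$W=\Lambda(\Sigma)\bmod p,\qquad W^+=\{f:G\to\mathbb F_p\ :\ \Delta_hf\in W\text{ for all }h\in G\}.$$

By saturation, $\dim W=|\Sigma|$. Both spaces are invariant, and $W\subseteq W^+$. In the definition of $W^+$ it is enough to test the unit vectors $h$.

We call $T$ *$p$-good for $\Sigma$* if no nonzero function in $W^+$ vanishes on $T$. This condition takes the place of the restricted isometry property in our analysis.

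**Lemma 2.4** *Let $\Sigma$ be a fixed closed set of size $\sigma$. Suppose that the subgroup it generates has $r$ generators, and let $D\ge1+n+r\sigma$. Then $T$ is $p$-good for $\Sigma$ with probability at least $1-\eta$ in each of the following cases:*

*(a) the points are independent and uniform, and $M\ge D\ln(D/\eta)$;*

*(b) the sample is $\gamma$-random, and $M\ge(\sigma+1)^{\log_2(1/\gamma)}\big(D\ln p+\ln(1/\eta)\big)$.*

*Proof.* We first show that $\dim W^+\le D$. Let $G_0$ be the common kernel of the characters in $\Sigma$. As a subgroup of $\mathbb Z_q^n$, it is generated by $n$ elements. By duality, $G/G_0$ is generated by $r$ elements.

If $f\in W^+$ and $h\in G_0$, then $\Delta_i\Delta_hf=\Delta_h\Delta_if=0$ for all $i$, so $\Delta_hf$ is constant. A function is determined by its value at $0$ and its differences along generators of $G$. Hence $f$ is determined linearly by $1+n$ scalars and $r$ elements of $W$, which gives the bound.

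(a) We use the averaging argument behind uncertainty principles on finite groups; compare [18]. Choose a set $Z\subseteq G$ of $\dim W^+$ points such that restriction to $Z$ is injective on $W^+$. By invariance, every translate of $Z$ has the same property.

Let $V_j\subseteq W^+$ consist of the functions vanishing at the first $j$ sample points. Every translate of $Z$ contains at least $\dim V_j$ points at which some member of $V_j$ is nonzero. Averaging over the translates shows that such points have density at least $(\dim V_j)/D$. Sampling one of them lowers the dimension by one. Therefore

$$\mathbb E\dim V_{j+1}\le(1-1/D)\,\mathbb E\dim V_j,$$

and $\Pr(V_M\ne0)\le De^{-M/D}\le\eta$.

(b) Let $f\ne0$ take values in $\overline{\mathbb F}_p$, and suppose that its translates span a space $F$ of dimension at most $d$. We claim that a $\gamma$-random point satisfies

$$\Pr(f(t)\ne0)\ge\gamma^{\log_2d}. \tag{7}$$

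We use induction on $n$, the case $n=0$ being clear. Write $t=(t',t_n)$. An eigenvector of $\tau_n$ has the form $\lambda^{t_n}g'(t')$ with $\lambda\ne0$, and its translates span a space of the same dimension as those of $g'$. So if $f$ is an eigenvector, (7) follows from the induction hypothesis.

Otherwise, the minimal polynomial $\mu$ of $\tau_n$ on $f$ has degree at least two. Since translations commute, $\mu(\tau_n)$ annihilates $F$. For a root $\lambda$ of $\mu$, put $\pi(X)=\mu(X)/(X-\lambda)$. Then $g=\pi(\tau_n)f$ is a nonzero eigenvector, and its translates span $\pi(\tau_n)F$.

We can arrange that this span has dimension at most $d/2$. If $\mu$ has two distinct roots, choose a root whose eigenspace in $F$ has dimension at most $d/2$. If it has only one root, then $\pi(\tau_n)^2=0$ on $F$, so the rank of $\pi(\tau_n)$ is at most $d/2$.

Write $g=\lambda^{t_n}g'(t')$. Whenever $g'(t')\ne0$, the function $f(t',\cdot)$ is not identically zero. Thus

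$$\Pr(f(t)\ne0)\ge\gamma\Pr(g'(t')\ne0)\ge\gamma\cdot\gamma^{\log_2(d/2)},$$

which proves (7).

The translates of any $f\in W^+$ lie in $W+\mathbb F_pf$. So (7) applies with $d=\sigma+1$ to each sample point, conditionally on the earlier points. A union bound over $W^+$ gives failure probability at most $p^D\exp\big(-M(\sigma+1)^{-\log_2(1/\gamma)}\big)\le\eta$. $\square$

Goodness is a condition modulo $p$, but it controls every power of $p$ without further samples.

**Lemma 2.5** *Let $T$ be $p$-good for $\Sigma$. Let $Q=p^k$ and $\Lambda_Q=\Lambda(\Sigma)\bmod Q$. Then:*

*(a) the columns of $A(:,\Sigma)$ are linearly independent;*

*(b) $(E(\Sigma)\cap\mathbb Z^M)\bmod Q=\Lambda_Q|_T$;*

*(c) if $f:G\to\mathbb Z_Q$ vanishes on $T$ and every $\Delta_if$ lies in $\Lambda_Q$, then $f=0$.*

*Proof.* Evaluate a basis of $\Lambda(\Sigma)$ on $T$ to obtain an integer matrix $B$. By saturation and goodness, $B$ has full column rank modulo $p$. It thus has a maximal minor $\delta$ prime to $p$, which proves (a).

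If $v\in E(\Sigma)\cap\mathbb Z^M$, Cramer's rule gives $\delta v\in\Lambda(\Sigma)|_T$. Since $\delta$ is invertible modulo $Q$, this proves one inclusion in (b). The other is immediate.

For (c), suppose that $f\ne0$. After multiplication by a power of $p$, we may assume that $f=p^{k-1}f'$ with $0\ne f':G\to\mathbb F_p$. Choose $\lambda_i\in\Lambda(\Sigma)$ congruent to $\Delta_if$ modulo $Q$. All values of $\lambda_i$ are divisible by $p^{k-1}$, so $\lambda_i/p^{k-1}\in\Lambda(\Sigma)$. Its reduction modulo $p$ is $\Delta_if'$. Hence $f'$ is a nonzero member of $W^+$ that vanishes on $T$, a contradiction. $\square$

## 3. Convergence analysis

For a prime $p\mid q$, write $q=p^aq_p$ with $p\nmid q_p$, and set

$$k=a(n+1)+1,\qquad Q=p^k,\qquad\Sigma[p]=\{\alpha\in\Sigma:p^a\alpha=0\}.$$

If $q$ is a power of $p$, then $\Sigma[p]=\Sigma$.

The pursuit builds a column $g=(g_1,\dots,g_d)^T$ of functions $G\to\mathbb Z_Q$. It stores only $g(0)$ and matrices $X_i\in\mathbb Z_Q^{d\times d}$ satisfying $\tau_ig=X_ig$. Any value is then available in polynomial time from

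$$g(t)=X_1^{t_1}\cdots X_n^{t_n}g(0). \tag{8}$$

For a prefix $\beta\in\mathbb Z_q^j$, define a vector over $\mathbb Z[\zeta]/(Q)$ by

$$\Pi(\beta)=\prod_{i=1}^j\Big(\sum_{l=0}^{q-1}\zeta^{-l\beta_i}X_i^l\Big)\,g(0).$$

**Algorithm 2** Pursuit modulo a prime power

> **Require:** $T$, a prime $p\mid q$, and a subspace $E\subseteq\mathbb Q^M$.
>
> 1. Compute $L=(E\cap\mathbb Z^M)\bmod Q$. Start with the empty column $g$, so $d=0$.
> 2. For unknowns $c\in\mathbb Z_Q$ and $v_1,\dots,v_n\in\mathbb Z_Q^d$, put $h_i=v_i^Tg$ and define $f$ by (6). Find generators for the solutions of the linear conditions that (5) holds at the points of $T$ and that $f|_T\in L$.
> 3. If some generator has $f|_T$ outside the span of $g_1|_T,\dots,g_d|_T$, append its function $f$ to $g$. That is, append $c$ to $g(0)$ and replace $X_i$ by $\begin{pmatrix}X_i&0\\ v_i^T&1\end{pmatrix}$. Then return to step 2.
> 4. Start from the empty prefix. For $j=1,\dots,n$, extend each retained prefix by one symbol in all $q$ ways, and retain the extensions with $\Pi(\beta)\ne0$. Return the retained prefixes of length $n$.

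**Theorem 3.1** *Suppose that $T$ is $p$-good for a closed set $\Sigma$, and that $E=E(\Sigma)$. Then Algorithm 2 appends at most $k|\Sigma|$ functions and returns $\Sigma[p]$. Its running time is polynomial in $q$ and the bit length of its input.*

*Proof.* Let $\Lambda_Q=\Lambda(\Sigma)\bmod Q$ and $U^*=\Lambda(\Sigma[p])\bmod Q$. The subgroup $H=p^aG$ has order prime to $p$, and $\Sigma[p]$ indexes the characters in $\Sigma$ that are trivial on $H$. Summing translates over $H$ maps $\Lambda(\Sigma)$ into $\Lambda(\Sigma[p])$. Since $|H|$ is invertible modulo $Q$,

$$U^*=\{f\in\Lambda_Q:\tau_hf=f\text{ for all }h\in H\}. \tag{9}$$

Let $U$ be the current $\mathbb Z_Q$-span of $g_1,\dots,g_d$.

*No false function is appended.* We show by induction that $U\subseteq U^*$ and $\tau_ig=X_ig$. The second property makes $U$ invariant.

Consider any solution in step 2. The functions $\Delta_ih_j-\Delta_jh_i$ and $\sum_l\tau_i^lh_i$ belong to $U$ and vanish on $T$. By Lemma 2.5(c), they vanish on $G$. Lemma 2.3 now gives $\Delta_if=h_i$, which justifies the update of $X_i$.

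By Lemma 2.5(b), $f|_T=\lambda|_T$ for some $\lambda\in\Lambda_Q$. Lemma 2.5(c), applied to $f-\lambda$, shows that $f=\lambda$.

For $h\in H$, the function $\Delta_hf$ lies in $U$, so it is fixed by $\tau_h$. Since $q_ph=0$,

$$0=\sum_{l=0}^{q_p-1}\tau_h^l\Delta_hf=q_p\,\Delta_hf.$$

Thus $\Delta_hf=0$, and $f\in U^*$ by (9).

*The loop does not stop early.* On $U^*$ we have $\tau_i^{p^a}=1$. Since $(X-1)^{p^a}\equiv X^{p^a}-1\pmod p$, it follows that $\Delta_i^{kp^a}=0$ on $U^*$.

Suppose that $U\ne U^*$. The $\Delta_i$ are commuting nilpotent operators on the nonzero group $U^*/U$, so they annihilate a common nonzero element. Hence there is $f\in U^*\setminus U$ with every $\Delta_if\in U$. This function comes from a solution in step 2. Restriction to $T$ is injective on $U^*$ by Lemma 2.5(c), so $f|_T\notin U|_T$. By linearity, some generator of the solution group also passes the test in step 3.

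Every appended function multiplies $|U|$ by at least $p$, while $|U^*|\le p^{k|\Sigma|}$. The loop therefore reaches $U=U^*$ after at most $k|\Sigma|$ additions, and then stops.

*The prefix search is exact.* For $\beta\in\mathbb Z_q^j$, consider the operator

$$\Theta_\beta=\prod_{i\le j}\sum_{l=0}^{q-1}\zeta^{-l\beta_i}\tau_i^l.$$

It multiplies $\chi_\alpha$ by $q^j$ if $\alpha$ begins with $\beta$, and annihilates $\chi_\alpha$ otherwise. By (8), $\Pi(\beta)=(\Theta_\beta g)(0)$.

If no member of $\Sigma[p]$ begins with $\beta$, then $\Theta_\beta$ annihilates $\Lambda(\Sigma[p])$, so $\Pi(\beta)=0$. Suppose instead that $\alpha\in\Sigma[p]$ begins with $\beta$. By (2), $q\chi_\alpha$ is congruent modulo $Q$ to a $\mathbb Z[\zeta]$-combination of $g_1,\dots,g_d$. We have $(\Theta_\beta\, q\chi_\alpha)(0)=q^{j+1}$, which is nonzero in $\mathbb Z[\zeta]/(Q)$ because $a(j+1)<k$. Hence $\Pi(\beta)\ne0$.

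So step 4 retains at most $|\Sigma|$ prefixes at each level and returns $\Sigma[p]$.

Finally, $|\Sigma|\le M$ by Lemma 2.5(a), so $d\le kM$. All linear systems have polynomial size, their coefficients are computed by (6) and (8), and $\log Q=O(n\log q)$. This gives the running time. $\square$

We now combine the two algorithms. When $q$ is not a prime power, entrywise products separate its prime factors. Fix integers $b_p$ with $\sum_{p\mid q}b_pq_p=1$. For a prime power, $q_p=b_p=1$, and steps 2 and 3 below reduce to one call of Algorithm 2.

**Algorithm 3** Sparse recovery without scanning the columns

> **Require:** $T,y,s,P$.
>
> 1. Run Algorithm 1 to obtain $I,K,E$.
> 2. For each prime $p\mid q$, let $E_p$ be the span of the entrywise products of $q_p$ vectors from $E$. Run Algorithm 2 on $(T,p,E_p)$ to obtain $C_p$.
> 3. Form $C=\{\sum_pb_p\beta_p:\beta_p\in C_p\}$. Let $C'$ consist of the $\alpha\in C$ with $\sum_ju_j\chi_\alpha(t^j)=0$ for all $u\in K$, tested exactly in $\mathbb Z[\zeta]$.
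> 4. Solve $A(I,C')z=y_I$, with Euclidean error at most $2^{-P}$ in $z$.
> 5. Delete the entries of $z$ of modulus less than $2R\,2^{-P}$. Return the others, with their indices, as $\hat x$.

**Theorem 3.2** *Let $S\subseteq\mathbb Z_q^n$ be any fixed set with $1\le|S|\le s$, and let the amplitudes be $\phi$-smoothed. Let $P$ satisfy (4), and let the error in (1) be arbitrary subject to $\|e\|_\infty\le2^{-P}$. Put*

$$D=1+n+(q-1)s\min\{n,s\},\qquad\kappa=(qs)^{q^2}.$$

*Suppose that one of the following holds.*

*(i) $q$ is a prime power, the points are independent and uniform, and $M\ge D\ln(D/\eta)$.*

*(ii) $q$ is a prime power, the sample is $\gamma$-random, and $M\ge(qs)^{\log_2(1/\gamma)}\big(D\ln q+\ln(1/\eta)\big)$.*

*(iii) $q\ge2$ is arbitrary, the sample is $\gamma$-random, and $M\ge(2\kappa)^{\log_2(1/\gamma)}\big(3n\kappa\ln q+\ln(q/\eta)\big)$.*

*Then, with probability at least $1-2\eta$, Algorithm 3 runs in time polynomial in $q,s,P$ and the bit length of $(T,y)$, and its output satisfies*

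$$\operatorname{supp}\hat x=S,\qquad\|\hat x-x\|_2\le(qs)^{qs}\,2^{-P}.$$

*Proof.* For each prime $p\mid q$, let $\Sigma_p$ be the set of sums of $q_p$ elements of $\widetilde S$, with repetitions allowed. Put

$$C^*=\Big\{\sum_pb_p\beta_p:\beta_p\in\Sigma_p[p]\Big\}.$$

These sets are closed, depend only on $S$, and have at most $\kappa$ elements each. If $\alpha\in\widetilde S$, then $q_p\alpha\in\Sigma_p[p]$ and $\alpha=\sum_pb_pq_p\alpha$. Hence $\widetilde S\subseteq C^*$.

Consider the event that $T$ is $p$-good for $\Sigma_p$ for every $p\mid q$, and also $p_0$-good for $C^*$, where $p_0$ is the least prime factor of $q$. We check that it has probability at least $1-\eta$.

In cases (i) and (ii), all these sets equal $\widetilde S$, and Lemma 2.4 applies with $r\le\min\{n,s\}$. In case (iii), there are at most $q$ conditions. To each we apply Lemma 2.4(b), with $r\le n$, dimension bound $3n\kappa$ and failure probability $\eta/q$.

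By Lemma 2.1, this event and (3) hold together with probability at least $1-2\eta$. We assume both from now on.

Lemma 2.2 gives $E=E(\widetilde S)$. Since $\chi_\alpha\chi_\beta=\chi_{\alpha+\beta}$, the rational subspaces $E_p$ and $E(\Sigma_p)$ have the same complex span, so they are equal. Theorem 3.1 then gives $C_p=\Sigma_p[p]$, and thus $C=C^*$.

Step 3 keeps the columns that lie in the column space of $A(:,\widetilde S)$. The columns indexed by $C^*$ are independent by Lemma 2.5(a). Therefore $C'=\widetilde S$.

Let $\sigma=|\widetilde S|$. By Lemma 2.2, $A(I,\widetilde S)$ is an invertible matrix of order $\sigma$. Galois conjugation permutes its columns, so the square of its determinant is a nonzero integer. Its singular values are at most $\sigma$, so the least of them is at least $\sigma^{1-\sigma}$. As $\sigma\le m-1$, step 4 gives

$$\|z-x_{\widetilde S}\|_2\le(\sigma^\sigma+1)2^{-P}\le m^m2^{-P}\le R\,2^{-P}.$$

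Taking $w$ to be a unit vector in (3) shows that $|x_\alpha|\ge4R\,2^{-P}$ on $S$. Step 5 therefore keeps exactly $S$, and it does not increase the error.

It remains to bound the work outside Algorithms 1 and 2. The number of products of basis vectors needed for each $E_p$, and the size of $C$, are at most $m$ in cases (i) and (ii). In case (iii) they are at most $\kappa\le M$. The other operations are linear algebra of polynomial size. $\square$

For $q=2$ and fixed $\eta$, the theorem needs only $O(sn\log(2s))$ uniform samples. If $s^2\ge n$, this follows from (i), since $D\le3sn\le3s^3$. If $s^2<n$, it follows from (ii) with $\gamma=1/2$, since $D\le2n$.

Algorithm 2 uses the data only through the subspace $E$. When many signals share a support and a sensing matrix, this subspace can be found without high precision.

**Theorem 3.3** *Let $q=2$, let $S$ be any fixed set of known size $s$, and let $T$ satisfy (i) or (ii) of Theorem 3.2. Suppose that $y^{(l)}=Ax^{(l)}+e^{(l)}$ for $l=1,\dots,J$, where the $x^{(l)}$ are supported on $S$. Let their amplitudes be standard Gaussian or uniform on $\{\pm1\}$, and let the noise entries be $\mathcal N(0,\nu^2)$, all mutually independent and independent of $T$. There is an absolute constant $c$ such that, if*

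$$J\ge c\,(s+\nu^2)^2\ln(2M/\eta),$$

*then $S$ can be recovered with probability at least $1-2\eta$ in time polynomial in the input length.*

*Proof.* Condition on $T$, and let $\Gamma=A(:,S)A(:,S)^T$. This integer matrix has diagonal entries $s$, and $\mathbb E\,y^{(l)}_jy^{(l)}_{j'}=\Gamma_{jj'}$ for $j\ne j'$.

Each factor is subgaussian with variance proxy $s+\nu^2$, so the product has subexponential norm $O(s+\nu^2)$. By Bernstein's inequality [20, Section 2.8], its empirical mean differs from $\Gamma_{jj'}$ by at least $1/4$ with probability at most $2\exp(-c'J/(s+\nu^2)^2)$, where $c'>0$ is absolute.

A union bound shows that rounding the empirical means recovers $\Gamma$ with probability at least $1-\eta$. Its column space is $E(S)$. Lemma 2.4 and Theorem 3.1 complete the proof. $\square$

## 4. Comparison of costs

We report proved bounds only; no experiments were run. Table 1 concerns uniform Walsh–Hadamard samples, a fixed failure probability and polynomial word length.

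Table 1: Cost of recovering an $s$-sparse signal with arbitrary support, $N=2^n$.

| Method | Amplitudes | Samples | Time |
|---|---|---|---|
| Basis pursuit, HTP and accelerated HTP [1,2,3] | arbitrary | $O(sn\log^2(2s))$ | at least $2^n$ |
| Kocaoglu et al. [8] | smoothed | $O(n2^s)$ | $\mathrm{poly}(n,2^s)$ |
| Algorithm 3 | smoothed | $O(sn\log(2s))$ | $\mathrm{poly}(n,s)$ |

*1)* The number of samples is within a factor $O(\log N)$ of the optimum. To see this, let $S$ be a subgroup of order $s$, with standard Gaussian amplitudes. The sampled function takes independent Gaussian values on the $s$ cosets of $S^\perp$. Accurate recovery requires a sample in each coset, and hence $\Omega(s\log s)$ uniform samples.

For comparison, the restricted isometry property requires $\Omega(s\log s\log(N/s))$ random Walsh–Hadamard rows when $\min\{s,N/s\}$ exceeds a fixed power of $\log N$ [19]. In that range, if $s\le N^{1-\varepsilon}$ for a fixed $\varepsilon>0$, Algorithm 3 needs no more samples, up to a constant, than the usual guarantee for HTP.

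*2)* The gain in time is paid for in precision. The methods in the first row are stable under noise. The algorithm of [8] needs only to separate at most $2^s$ function values, and it also covers some amplitudes that are not smoothed. Algorithm 3 needs the accuracy (4), and we have not optimized the exponent of its running time.

*3)* For prime powers the time is polynomial in $q$, rather than in $\log q$. The acceleration therefore concerns transforms of high dimension and small side length. It gives no gain for the one-dimensional Fourier transform.

## 5. Conclusion

For smoothed amplitudes and accurate data, sparse recovery from random Walsh–Hadamard samples takes time polynomial in $s$ and $\log N$, with a number of samples nearly linear in $s$. Polynomial bounds also hold for Fourier transforms of every fixed side length and for slightly randomized sample points. The main ingredient is a pursuit modulo prime powers that recovers characters from their sampled span. It remains open whether the precision (4) can be substantially reduced for a single signal, and whether the cost can be made polynomial in $q$ when $q$ has several prime factors.
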